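# Polynomial-Time Correction of Arbitrarily Large Localization Errors from Exact Distances in Generic Networks with Redundant Multilateration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spoofing and sensor faults can make an unknown set of agents in a sensor network report positions that are wrong by any amount. We study the recovery of the true positions from exact inter-agent distances, without linearization or trusted anchors, for generic positions in a fixed dimension $d\ge2$. Suppose that, after the loss of any $t$ identified reports, the $n$ agents could be localized one at a time, each from $k$ localized neighbors. Let $k\ge C\log n/\log\log n$, where $C$ depends on $d$ and $\epsilon$. We prove that if at most $(1-\epsilon)t$ unidentified reports are false, then a deterministic polynomial-time algorithm finds every configuration that fits the distances and contradicts at most $t$ reports. It therefore solves the nonlinear $l_2/l_0$ problem exactly, with no other assumption on the topology. If, in addition, all agents report and $(1-\epsilon)t\ge n/2$, it corrects any number of errors below $(n-d)/2$, which is optimal even for complete graphs. For a large constant $k$ and all agents reporting, it tolerates order $t^{1-\delta}$ errors, where $\delta\to0$ as $k$ grows. The main tool is that equilibrium stresses among candidate positions, true or false, project to stresses of the true network.

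## I. INTRODUCTION

Vehicles that operate as a team can check their onboard position estimates against the distances that they measure to one another. If the correctly localized agents, or *anchors*, are known, the others can often be repaired by trilateration: an agent with enough localized neighbors computes its own position and then serves as a reference in turn [4], [5]. Some structural assumption of this kind is needed, because localization from distances is NP-hard in general [5].

Under a spoofing attack, however, the anchors are not known. Khan and Hwang [1] proposed to drop this knowledge and to seek the explanation of the measurements with the fewest faulty agents. They gave recovery conditions for the *linearized* measurement model, which presumes small errors, and approached the nonlinear model by sequential convex programming. Distributed versions and experiments followed [2], [3]. These works do not prove that the nonlinear problem is solved to global optimality. Yet a spoofed receiver can be displaced by any amount, and a group that is displaced rigidly produces no residuals internally. This leaves a basic question. If a network can efficiently repair $t$ faults whose locations are known, how many can it efficiently repair when their locations are unknown?

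Answers are available in special settings. Zhong et al. [6] treat one node that measures its distance directly to beacons, some of them malicious. If the shape of the network can be computed from the distances alone, for example from all-pairs ranging or by semidefinite programming [8], it only remains to align that shape with the reports; see [7] for a recent scheme of this type. Alon, Mossel and Pemantle [9] identify most corrupt nodes of an expander when honest nodes can test their neighbors directly. Viderman [10] reduces errors to erasures in expander codes. To our knowledge, no polynomial-time guarantee is known for the nonlinear problem on a general topology.

In this paper, we show that unidentified faults cost almost no more than identified ones, provided that the repair is redundant. We assume exact distances, generic positions and a fixed dimension $d\ge 2$. Call a network of $n$ agents *$(k,t)$-redundant* if any $t$ missing reports can be repaired using $k$ localized neighbors at each step. For $k\ge6(d+1)^2(d+2)^2$, Theorem 2 solves the nonlinear problem in polynomial time on every such network with at most $\eta t$ errors, for an explicit $\eta$. Its consequences are as follows.

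- Once $k$ is a large enough multiple of $\log n/\log\log n$, we have $\eta\ge1-\epsilon$. No algorithm can handle $t+k$ errors on all $(k,t)$-redundant networks.
- If, moreover, all agents report and $(1-\epsilon)t\ge n/2$, the algorithm attains the information-theoretic limit of $(n-d)/2$ errors.
- For constant $k$ and all agents reporting, it tolerates $0.9\,t^{1-\delta}$ errors, where $\delta<0.07$ and $\delta=O(1/(k\log k))$.

The required $k$ is far larger than the $d+1$ neighbors that suffice with known anchors. Theorem 2 is thus a statement about computational complexity, and we have not optimized its constants. Theorem 1 gives a complementary guarantee with exactly $d+1$ neighbors, for globally rigid networks whose repair takes a bounded number of rounds.

The proof has three ingredients. First, we show that stresses of a framework built on *all* candidate positions project to stresses of the true network, so that new distances can be certified without deciding whom to trust. This extends Connelly's theorem on the stresses of equivalent frameworks [11]. Stresses were previously used for localization in [13], where they are obtained by physically perturbing the sensors. Second, building on lemmas of Villányi [15], we show that once no more distances can be certified, the repair needs only logarithmically many rounds. Third, a false candidate can be traced through so few rounds to a false report, which permits a local-ratio argument in the sense of [16].

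Section II formulates the problem. Sections III and IV develop the first two ingredients, and Section V gives the algorithm and the main theorem. Section VI treats positions of finite precision.

*Notation:* The $i$-th block of a block vector $\mathbf q$ is $\mathbf q[i]$, and $\|\cdot\|$ is the Euclidean norm. The subgraph of $\mathcal H$ induced by $\mathcal U$ is $\mathcal H[\mathcal U]$. A *neighbor of a set* is a vertex outside the set that is adjacent to one of its members. Until Section VI, running time counts arithmetic operations and comparisons of real numbers, and the degrees of polynomial bounds may depend on $d$.

## II. PROBLEM FORMULATION

### A. Sensor Network Model

The network is a graph $\mathcal G=(\mathcal V,\mathcal E)$ with $n\ge d+2$ agents at positions $\mathbf p[i]\in\mathbb R^d$. The configuration $\mathbf p$ is *generic*: its coordinates are algebraically independent over $\mathbb Q$. This holds with probability one if $\mathbf p$ has a density. The measurements are

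$$y_{ij}=\|\mathbf p[i]-\mathbf p[j]\|^2,\qquad ij\in\mathcal E .$$

A configuration is *feasible* if it produces the same measurements. The graph is *globally rigid* if every feasible configuration is congruent to $\mathbf p$.

A point is determined by its distances to $d+1$ affinely independent points, and is found by solving a linear system. We call this *trilateration*. Any $d+1$ true positions are affinely independent.

### B. Position Reports

Each agent in a set $\mathcal A\subseteq\mathcal V$ reports a position $\hat{\mathbf p}[i]$. The model of [1] has $\mathcal A=\mathcal V$. The unknown set of faulty agents is $\mathcal D=\{i\in\mathcal A:\hat{\mathbf p}[i]\ne\mathbf p[i]\}$. Both $\mathcal D$ and its reports may be chosen by an adversary who knows $\mathbf p$ and the algorithm.

Let $e(\mathbf q)$ be the number of $i\in\mathcal A$ with $\mathbf q[i]\neq\hat{\mathbf p}[i]$. For $\mathcal A=\mathcal V$, this is the block sparsity $\|\mathbf q-\hat{\mathbf p}\|_{2,0}$. The nonlinear $l_2/l_0$ problem is

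$$\text{P:}\qquad \underset{\mathbf q}{\text{minimize}}\ \ e(\mathbf q)\qquad\text{subject to}\quad\|\mathbf q[i]-\mathbf q[j]\|^2=y_{ij}\quad\forall\, ij\in\mathcal E .$$

### C. Lateration with Known Anchors

Given a vertex set $\mathcal U_0$, form $\mathcal U_{r+1}$ by adding to $\mathcal U_r$ every vertex with at least $k$ neighbors in $\mathcal U_r$. We call this process *$k$-lateration*; it is also known as bootstrap percolation. If it reaches all vertices, then $\mathcal U_0$ *$k$-laterates* the graph. In that case,

$$\text{every nonempty }\mathcal Y\text{ disjoint from }\mathcal U_0\text{ has a vertex with at least }k\text{ neighbors outside }\mathcal Y, \tag{1}$$

namely a vertex of $\mathcal Y$ that is reached first.

For $t\ge1$, the network is **$(k,t)$-redundant** if $\mathcal A\setminus\mathcal T$ $k$-laterates $\mathcal G$ for every $\mathcal T\subseteq\mathcal A$ with $|\mathcal T|\le t$.

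**Remark 1.** Let $\mathcal A=\mathcal V$. The following two kinds of network are $(k,\lfloor2n/3\rfloor)$-redundant.

- The agents occupy a connected arrangement of cells, with at least $3k$ per cell, and measure all agents in their own and adjacent cells. Some cell then retains $k$ reports.
- Every set $\mathcal S$ has at least $2k\min(|\mathcal S|,n-|\mathcal S|)$ outgoing edges. Such graphs can have large girth, and hence no small rigid cluster from which to start.

In general, a redundant network need not be geometric, expanding, rigid, or even connected.

## III. RECOVERY FROM CANDIDATE LISTS

In this section, $\mathcal H$ is any graph on $\mathcal V$ whose true squared edge lengths $y_{ij}$ are known. A *stress* of a framework $(\mathcal H,\mathbf q)$ is a left null vector $\omega$ of its rigidity matrix, that is,

$$\sum_j\omega_{ij}(\mathbf q[i]-\mathbf q[j])=\mathbf 0\quad\text{for all } i.$$

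Equivalently, the $d$ coordinate vectors of $\mathbf q$, viewed in $\mathbb R^n$, lie in the null space of the weighted Laplacian $\boldsymbol\Omega(\omega)$. This symmetric matrix is defined by $f^\top\boldsymbol\Omega(\omega)f=\sum_{ij}\omega_{ij}(f_i-f_j)^2$.

Suppose that each agent has a finite, possibly empty, list $\mathcal L_i\subset\mathbb R^d$. The *candidate framework* has a joint $(i,\mathbf x)$, located at $\mathbf x$, for each $\mathbf x\in\mathcal L_i$. It has a bar between $(i,\mathbf x)$ and $(j,\mathbf z)$ whenever $ij$ is an edge of $\mathcal H$ and $\|\mathbf x-\mathbf z\|^2=y_{ij}$. The *projection* $\bar\omega$ of a stress $\omega$ of this framework assigns to $ij$ the sum of $\omega$ over all bars between candidates of $i$ and candidates of $j$.

**Lemma 1 (Projection of Stresses).** *For arbitrary lists, the projection of every stress of the candidate framework is a stress of $(\mathcal H,\mathbf p)$.*

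*Proof:* Let $F\subset\mathbb R$ be the field generated by the coordinates of $\mathbf p$ and of all candidates. Fix an agent $u$ and a coordinate $a$. The coordinates of $\mathbf p$ extend to a transcendence basis of $F$, and in characteristic zero derivations extend to algebraic extensions. Hence there is a derivation $\partial:F\to F$ that equals $1$ on $\mathbf p[u]_a$ and $0$ on the other coordinates of $\mathbf p$.

Each bar satisfies $\|\mathbf x-\mathbf z\|^2=\|\mathbf p[i]-\mathbf p[j]\|^2$. Applying $\partial$ gives

$$(\mathbf x-\mathbf z)^\top(\partial\mathbf x-\partial\mathbf z)=(\mathbf p[i]-\mathbf p[j])^\top(\partial\mathbf p[i]-\partial\mathbf p[j]).$$

Multiply by the stress on the bar and sum over all bars. The left side vanishes by equilibrium at each joint. The right side is $\sum_j\bar\omega_{uj}(\mathbf p[u]-\mathbf p[j])_a$. ∎

Let $\mathcal K\subseteq\mathbb R^n$ be the common null space of the matrices $\boldsymbol\Omega(\bar\omega)$, over all stresses $\omega$ of the candidate framework. A nonadjacent pair $uv$ is *certified* if there are real numbers $c_{ij}$, indexed by the edges of $\mathcal H$, such that

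$$(f_u-f_v)^2=\sum_{ij}c_{ij}(f_i-f_j)^2\qquad\forall f\in\mathcal K. \tag{2}$$

We then set $y_{uv}=\sum_{ij}c_{ij}y_{ij}$. Computing $\mathcal K$ and testing (2) require only the solution of linear systems, of size polynomial in $n$ and the number of candidates.

A pair is *linked in $\mathbb R^{d+1}$* in a graph if adding it as an edge does not increase the rank of the generic $(d+1)$-dimensional rigidity matrix. Part (b) below is an algorithmic form of the fact that such pairs have determined distances in $\mathbb R^d$. We credit that fact and the stress argument for it to Garamvölgyi's work on stress-linked pairs [14], and include a proof for completeness.

**Lemma 2 (Certified Distances).**

*(a) If $uv$ is certified, then $\|\mathbf q[u]-\mathbf q[v]\|^2=y_{uv}$ for every $\mathbf q$ with the same edge lengths on $\mathcal H$ as $\mathbf p$.*

*(b) If $\mathbf p[i]\in\mathcal L_i$ for all $i\in\mathcal U$, then every nonadjacent pair that is linked in $\mathbb R^{d+1}$ in $\mathcal H[\mathcal U]$ is certified.*

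*(c) If $\mathbf p[i]\in\mathcal L_i$ for all $i\in\mathcal V$ and $\mathcal H$ is globally rigid, then every nonadjacent pair is certified.*

*Proof:* (a) Lemma 1, applied to the lists $\{\mathbf q[i]\}$, shows that every stress of $(\mathcal H,\mathbf q)$ is a stress of $(\mathcal H,\mathbf p)$. The rigidity matrix has its largest rank at $\mathbf p$, so the two stress spaces are equal. By Lemma 1 again, each $\bar\omega$ is a stress of $(\mathcal H,\mathbf q)$. The coordinate vectors of $\mathbf q$ therefore lie in $\mathcal K$. Sum (2) over them.

(b) Every stress of $(\mathcal H[\mathcal U],\mathbf p)$ is a projection, since it can be placed on the joints $(i,\mathbf p[i])$. Let $uv$ be the pair, and append a vector $z\in\mathbb R^n$ to $\mathbf p$ as a $(d+1)$-th coordinate. For $z$ in a dense set, the rigidity matrices of $\mathcal H[\mathcal U]$ and $\mathcal H[\mathcal U]+uv$ at $(\mathbf p,z)$ have their generic ranks. For each such $z$, the latter framework has a stress $\omega^z$ with $\omega^z_{uv}=1$. In particular, $\boldsymbol\Omega(\omega^z)z=0$.

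Fix $f\in\mathcal K$. A difference $\omega^z-\omega^{z'}$ is a stress of $(\mathcal H[\mathcal U],\mathbf p)$, so the vector $\boldsymbol\Omega(\omega^z)f$ does not depend on $z$. This vector is orthogonal to every $z$ in the dense set, and is therefore zero. Thus, for one fixed $z$, we have $f^\top\boldsymbol\Omega(\omega^z)f=0$ for all $f\in\mathcal K$. This is (2) with $c=-\omega^z$.

(c) Gortler, Healy and Thurston [12] proved that a generic globally rigid framework with $n\ge d+2$ has a stress with $\operatorname{rank}\boldsymbol\Omega=n-d-1$. This stress is a projection, so every $f\in\mathcal K$ has the form $f_i=\mathbf a^\top\mathbf p[i]+a_0$. Put $\mathbf M_{ij}=(\mathbf p[i]-\mathbf p[j])(\mathbf p[i]-\mathbf p[j])^\top$. It suffices to show that $\mathbf M_{uv}$ lies in the span of the matrices $\mathbf M_{ij}$ of the edges.

If a symmetric matrix $\mathbf S$ is orthogonal to that span, then $i\mapsto\mathbf S\mathbf p[i]$ is an infinitesimal flex of $(\mathcal H,\mathbf p)$. A generic rigid framework is infinitesimally rigid [17], so this flex preserves every pairwise distance to first order. Hence $\mathbf S$ is also orthogonal to $\mathbf M_{uv}$. ∎

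**Theorem 1.** *Let $\mathbf p$ be generic and $\mathcal G$ globally rigid in $\mathbb R^d$.*

*(i) Given the exact measurements and any lists with $\mathbf p[i]\in\mathcal L_i$ for all $i$, all pairwise distances of $\mathbf p$ can be computed in time polynomial in $\sum_i|\mathcal L_i|$.*

*(ii) If $\mathcal A\setminus\mathcal D$ $(d+1)$-laterates $\mathcal G$ within a fixed number $r$ of rounds, then all solutions of P can be computed in polynomial time, whatever the number of errors.*

*Proof:* Part (i) follows from Lemma 2(a) and (c). For (ii), start with the reports as lists. In each of $r$ rounds, add to each list all points obtained by trilateration from listed points of $d+1$ distinct neighbors. A round turns a bound $M\ge n$ on the total size into $M+nM^{d+1}\le M^{d+3}$. The final lists contain the true positions, so (i) applies.

Every solution of P is congruent to $\mathbf p$. It agrees with at least $d+1$ reports, because $\mathbf p$ does. It is therefore found by trying all sets of $d+1$ reports and trilaterating every other agent from them. ∎

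**Remark 2.** Without global rigidity, lists of size two can already contain two noncongruent feasible configurations. Without genericity, choosing consistent points from lists is NP-hard: unit edge lengths, with the corners of a unit triangle as every list, encode graph 3-coloring.

Theorem 1(ii) faces two obstacles in general. Lateration may take order $n$ rounds, and the available bound on the list sizes is doubly exponential in the number of rounds. The next two sections remove these obstacles in turn.

## IV. LATERATION IN CLOSED GRAPHS

Call a graph *closed* if every pair that is linked in $\mathbb R^{d+1}$ is adjacent. Induced subgraphs of closed graphs are closed. For the rest of the paper, put

$$b=(d+1)(d+2),\qquad k\ge6b^2,\qquad m=\lfloor k/4\rfloor,\qquad\lambda=\frac{k}{3b^2},\qquad J(N)=\Big\lfloor\frac{\ln N}{\ln\lambda}\Big\rfloor+1 .$$

### A. Structure of Closed Graphs

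**Lemma 3 (Villányi [15]).** *In a nonempty closed graph, (i) two distinct maximal cliques share at most $d$ vertices, and (ii) some vertex has degree less than $b$ or has a clique as its neighborhood.*

*Proof:* Two cliques with $d+1$ common vertices have a union that is rigid in $\mathbb R^{d+1}$, and hence is a clique. This gives (i). It follows that two distinct maximal cliques of the neighborhood of a vertex share at most $d-1$ vertices.

Suppose also that all degrees are at least $b$ and no neighborhood is a clique. Under these hypotheses, [15, Lemmas 3.1 and 3.2], in dimension $d+1$, give an independent edge set of the rigidity matroid whose size is at least $d+1$ times the number of vertices. This exceeds the rank of the matroid. ∎

**Lemma 4 (Clique Partition).** *The vertices of a closed graph can be partitioned into cliques $\mathcal Y_a$, with associated sets $\mathcal B_a$ of at most $b$ vertices outside $\mathcal Y_a$, so that every edge between different parts joins some $\mathcal Y_a$ to $\mathcal B_a$.*

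*Proof:* Order the vertices by repeatedly deleting one given by Lemma 3(ii). The set $\mathcal F(v)$ of later neighbors of $v$ then has fewer than $b$ elements or is a clique. If $|\mathcal F(v)|<b$, make $\{v\}$ a part, with associated set $\mathcal F(v)$.

Otherwise, $\mathcal F(v)\cup\{v\}$ lies in a unique maximal clique $\mathcal Q(v)$, by Lemma 3(i). For each clique $\mathcal Q$ that arises in this way, form the part $\mathcal Y=\{v:\mathcal Q(v)=\mathcal Q\}$, and let $\mathcal B$ consist of the last $b$ vertices of $\mathcal Q$.

A vertex of $\mathcal Y$ has at least $b$ later vertices in $\mathcal Q$, so it is not in $\mathcal B$. Conversely, if $v\in\mathcal Q\setminus\mathcal B$, then $\mathcal F(v)\supseteq\mathcal B$, so $\mathcal Q(v)=\mathcal Q$ by Lemma 3(i). Thus $\mathcal Y=\mathcal Q\setminus\mathcal B$, and every later neighbor of a vertex of $\mathcal Y$ lies in $\mathcal Y\cup\mathcal B$. ∎

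### B. A Logarithmic Bound on the Number of Rounds

A *pendant clique* of a vertex set $\mathcal Z$ is a nonempty clique $\mathcal Y\subseteq\mathcal Z$ with at most $k/2$ neighbors in $\mathcal Z\setminus\mathcal Y$.

**Lemma 5 (Peeling).** *Let $\mathcal Z_0\supseteq\mathcal Z_1\supseteq\cdots$ be vertex sets of a closed graph, with $|\mathcal Z_0|\le N$. Suppose that each $\mathcal Z_{j+1}$ is disjoint from every pendant clique of $\mathcal Z_j$. Then $\mathcal Z_{2J(N)}=\emptyset$. In particular, every nonempty vertex set has a pendant clique.*

*Proof:* Fix the partition of Lemma 4, and consider only the parts that meet $\mathcal Z_0$. Let there be $r\le N$ of them. We show that at most $r/\lambda$ meet $\mathcal Z_2$. Iteration then proves the first claim, since $N/\lambda^{J(N)}<1$. The second follows by considering a constant sequence.

Call a vertex *attached* if it belongs to $\mathcal B_c$ for one of these $r$ parts. Let $\alpha_a$ be the number of attached vertices in $\mathcal Y_a\cap\mathcal Z_0$, and define

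$$\beta_a=\alpha_a+\sum_{c:\ \mathcal B_c\cap\mathcal Y_a\ne\emptyset}\alpha_c,\qquad h=\frac k2-b .$$

We have $\sum_a\alpha_a\le br$. Each $\mathcal B_c$ meets at most $b$ parts, so $\sum_a\beta_a\le b(b+1)r$.

Suppose that $\alpha_c\le h$, and consider the clique of unattached vertices in $\mathcal Y_c\cap\mathcal Z_0$. Each of its neighbors in $\mathcal Z_0$ is an attached vertex of $\mathcal Y_c$ or lies in $\mathcal B_c$. The clique is therefore empty or pendant, which gives $|\mathcal Y_c\cap\mathcal Z_1|\le\alpha_c$.

Now suppose that $\beta_a\le h$. The preceding bound applies to every $c$ in the sum defining $\beta_a$. Each neighbor of $\mathcal Y_a\cap\mathcal Z_1$ in $\mathcal Z_1$ lies in $\mathcal B_a$ or in one of those parts $\mathcal Y_c$. There are at most $b+\beta_a\le k/2$ such neighbors, so $\mathcal Y_a$ is disjoint from $\mathcal Z_2$.

The number of parts with $\beta_a>h$ is at most $b(b+1)r/h\le3b^2r/k=r/\lambda$, where we used $b\ge12$ and $k\ge6b^2$. ∎

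**Lemma 6 (Fast Lateration).** *If $\mathcal U_0$ $k$-laterates a closed graph and omits at most $N$ of its vertices, then $m$-lateration from $\mathcal U_0$ reaches all vertices within $4J(N)$ rounds.*

*Proof:* Let $\mathcal U_r$ be the sets produced by $m$-lateration, and let $\mathcal Z_j$ be the complement of $\mathcal U_{2j}$. By Lemma 5, it suffices to show that each pendant clique $\mathcal Y$ of $\mathcal Z_j$ lies in $\mathcal U_{2j+2}$.

Suppose that $\mathcal Y'=\mathcal Y\setminus\mathcal U_{2j+1}$ is nonempty. By (1), some $v\in\mathcal Y'$ has at least $k$ neighbors outside $\mathcal Y'$. Fewer than $m$ of them lie in $\mathcal U_{2j}$, since $v\notin\mathcal U_{2j+1}$. At most $k/2$ lie in $\mathcal Z_j\setminus\mathcal Y$. Hence more than $k/2-m\ge m$ lie in $\mathcal Y\cap\mathcal U_{2j+1}$. As $\mathcal Y$ is a clique, the next round reaches all of it. ∎

## V. RECOVERABILITY WITHOUT ANCHORS

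### A. The Algorithm

Let $N=t+|\mathcal V\setminus\mathcal A|$ and $R=4J(N)+1$, and define

$$\eta=\exp\left[-\frac dk\left(30+\frac{20\ln N}{\ln\lambda}\right)\right]. \tag{3}$$

The algorithm maintains a graph $\mathcal H\supseteq\mathcal G$ of known distances and a weight $w_i$ for each report. A maximal clique $\mathcal Q$ of $\mathcal H$ is *heavy* if $|\mathcal Q\cap\mathcal A|>t+2d$. A *placement* of $\mathcal Q$ assigns positions to its members that realize their known distances. Its *cost* is the number of reports in $\mathcal Q$ that it contradicts. It is *admissible* if its cost is at most $t$.

---

**Algorithm 1: Localization Error Recovery by Certified Lateration**

**Input:** $\mathcal G$, the measurements, the reports, and integers $k,t\le n$.

1. Set $\mathcal H\leftarrow\mathcal G$, and $w_i\leftarrow1$ for all $i\in\mathcal A$.
2. *Generate.* Set $\mathcal L_i=\{\hat{\mathbf p}[i]\}$ if $i\in\mathcal A$ and $w_i>0$, and $\mathcal L_i=\emptyset$ otherwise. Perform $R$ rounds of the following update, for all $i$ simultaneously.
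   - Add to $\mathcal L_i$ each new point $\mathbf x$ for which $m$ distinct neighbors $j$ in $\mathcal H$ have points $\mathbf z_j\in\mathcal L_j$ that affinely span $\mathbb R^d$ and satisfy $\|\mathbf x-\mathbf z_j\|^2=y_{ij}$.
   - Record one such family of $m$ candidates as the *parents* of $(i,\mathbf x)$.

   If a round leaves a list with more than $m$ points, go to step 3 at once. If this never happens, go to step 4.
3. *Discount.* Consider the walk that starts at a uniformly random point of one such list and moves to a uniformly random parent until it reaches an initial candidate. Compute the probability $\pi_i$ that it ends at the report of agent $i$. Set $w\leftarrow w-\theta\pi$, with $\theta$ as large as $w\ge0$ permits. Go to step 2.
4. *Certify.* If the lists certify a pair $uv$, add it to $\mathcal H$ with the value $y_{uv}$ and go to step 2.
5. *Assemble.* For each heavy clique and each of its admissible placements, give every other heavy clique an admissible placement of least cost. If these placements exist and agree on shared agents, extend them by trilateration in $\mathcal H$ as far as possible.
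6. Return the complete configurations $\mathbf q$ so obtained that are feasible and have $e(\mathbf q)\le t$.

---

By Lemma 2(a) and induction, every value $y_{ij}$ recorded in $\mathcal H$ is valid for *every* feasible configuration, however many reports are false.

**Lemma 7 (Few Correct Reports Are Lost).** *Throughout the algorithm, the set $\mathcal T=\mathcal D\cup\{i\in\mathcal A:w_i=0\}$ has at most $|\mathcal D|/\eta$ elements.*

*Proof:* Call a candidate $(i,\mathbf x)$ false if $\mathbf x\ne\mathbf p[i]$. A false candidate has at most $d$ true parents, since $d+1$ of them would force $\mathbf x=\mathbf p[i]$. The walk starts at a false candidate with probability at least $1-1/m$, and takes at most $R$ steps. Therefore

$$\sum_{i\in\mathcal D}\pi_i\ \ge\ \Big(1-\frac dm\Big)^{R+1}\ \ge\ \exp\Big(-\frac{d(R+1)}{m-d}\Big)\ \ge\ \eta .$$

The last inequality uses $m-d\ge k/5$ and $R+1\le6+4\ln N/\ln\lambda$.

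Thus at least a fraction $\eta$ of all the weight removed is removed from $\mathcal D$, which initially holds weight $|\mathcal D|$. The correct agents lose at most $(1/\eta-1)|\mathcal D|$ in total. At most that many of them reach weight zero. ∎

**Lemma 8 (Closure).** *If the network is $(k,t)$-redundant and $|\mathcal D|\le\eta t$, then $\mathcal H$ is closed when step 5 begins.*

*Proof:* Consider the last execution of step 2. By Lemma 7, the set $\mathcal U_0=\mathcal A\setminus\mathcal T$ $k$-laterates $\mathcal H$ and omits at most $N$ vertices. Let $\mathcal U_r$ be the sets produced from it by $m$-lateration in $\mathcal H$. By induction, after round $r$ we have $\mathbf p[i]\in\mathcal L_i$ for all $i\in\mathcal U_r$. No pair was certified, so $\mathcal H[\mathcal U_R]$ is closed by Lemma 2(b). It remains to show that $\mathcal U_R=\mathcal V$.

Let $\mathcal W$ be the set reached from $\mathcal U_0$ by $k$-lateration *within* $\mathcal H[\mathcal U_R]$. Lemma 6, applied to the closed graph $\mathcal H[\mathcal W]$, gives $\mathcal W\subseteq\mathcal U_{R-1}$. If $\mathcal W\ne\mathcal V$, then by (1) some vertex outside $\mathcal W$ has at least $k$ neighbors in $\mathcal W$. That vertex lies in $\mathcal U_R$, and hence in $\mathcal W$, a contradiction. ∎

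### B. The Main Result

**Theorem 2.** *Fix $d\ge2$. Let $\mathbf p$ be generic, let the measurements be exact, and let the network be $(k,t)$-redundant with $k\ge6b^2$. If $|\mathcal D|\le\eta t$, with $\eta$ as in (3), then Algorithm 1 returns exactly the feasible configurations $\mathbf q$ with $e(\mathbf q)\le t$. These include $\mathbf p$ and all solutions of P. The algorithm is deterministic and uses $n^{O(d)}$ operations.*

*Proof:* *Running time.* Each execution of step 3 sets another weight to zero, and each return from step 4 adds an edge. Step 2 is therefore executed $O(n^2)$ times. Each of its rounds starts with at most $nm\le n^2$ candidates, and finds the new ones by trilateration from all $(d+1)$-tuples. The vector $\pi$ is computed by passing probabilities to parents, in decreasing order of rounds.

By Lemma 8, $\mathcal H$ is closed in step 5. By Lemma 3(i), each heavy clique consists of $d+1$ mutually adjacent vertices and all their common neighbors, so the heavy cliques can be enumerated. A placement of $\mathcal Q$ is congruent to $\mathbf p$ on $\mathcal Q$. An admissible one agrees with at least $d+1$ reports, which determine it. These placements can therefore be enumerated as well.

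Step 6 checks every output. It remains to show that a given feasible $\mathbf q$ with $e(\mathbf q)\le t$ is produced. Note that $\mathbf q$ need not be generic. It restricts to an admissible placement on every heavy clique, and two distinct placements of a clique agree on at most $d$ agents.

*Claim 1: Every nonempty set $\mathcal Z$ disjoint from the heavy cliques has a vertex with at least $2d+1$ neighbors outside $\mathcal Z$.*

Suppose not, and take a pendant clique $\mathcal Y$ of $\mathcal Z$ (Lemma 5). It lies in no heavy clique, so $|\mathcal Y\cap\mathcal A|\le t+2d$. Choose $\mathcal S\subseteq\mathcal Y\cap\mathcal A$ of size $\min(t,|\mathcal Y\cap\mathcal A|)$, and put $\mathcal Y'=\mathcal Y\setminus(\mathcal A\setminus\mathcal S)$. This set is nonempty and omits at most $2d$ vertices of $\mathcal Y$. Each of its vertices has at most $2d+k/2+2d<k$ neighbors outside it. This contradicts (1) for $\mathcal U_0=\mathcal A\setminus\mathcal S$.

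*Claim 2: On all heavy cliques but at most one, $\mathbf q$ is the unique placement of least cost.*

The costs of two distinct placements of a heavy clique $\mathcal Q$ sum to at least $|\mathcal Q\cap\mathcal A|-d>t+d$. So if $\mathbf q$ is not the unique cheapest placement of $\mathcal Q$, it costs more than $(t+d)/2$ there. Two such cliques share at most $d$ agents, and would give $e(\mathbf q)>t$.

*Claim 3: There is an isometry $g$ such that $\mathbf q[i]\in\{\mathbf p[i],g(\mathbf p[i])\}$ for every $i\in\mathcal V$.*

If $\mathbf q$ and $\mathbf p$ differ on a heavy clique, they differ at more than $t+d$ of its reporting agents. Overall, they differ at no more than $e(\mathbf q)+e(\mathbf p)\le2t$ reporting agents. Since distinct heavy cliques share at most $d$ agents, they differ on at most one heavy clique. Let $g$ carry $\mathbf p$ to $\mathbf q$ on that clique, or let $g$ be the identity if there is none.

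The set $\mathcal Z$ of agents violating the claim is disjoint from the heavy cliques. If it is nonempty, Claim 1 gives $v\in\mathcal Z$ with $2d+1$ neighbors outside $\mathcal Z$. On $d+1$ of these, $\mathbf q$ agrees with one and the same of the configurations $\mathbf p$ and $g(\mathbf p)$. Trilateration forces this agreement at $v$ too, a contradiction.

*Conclusion.* By Claim 2, one branch of step 5 places all heavy cliques as $\mathbf q$ does. Every subsequent trilateration in that branch also agrees with $\mathbf q$. While unplaced agents remain, Claim 1 gives one with $2d+1$ placed neighbors. By Claim 3, some $d+1$ of their positions are affinely independent. The branch therefore continues until it has produced $\mathbf q$. ∎

The parameters need not be known in advance. One can run the algorithm for all $6b^2\le k\le n$ and $1\le t\le n$, within its polynomial time bound, and keep the outputs of least cost.

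### C. Unique Recovery and Optimality

If $\mathcal A=\mathcal V$, then $N=t$, and (3) gives

$$\eta t\ge0.9\,t^{1-\delta},\qquad\delta=\frac{20d}{k\ln\lambda}<0.07 .$$

A slowly growing $k$ removes almost all of this loss.

**Corollary 1.** *Let $0<\epsilon<1$ and $C=\max(6b^2,70d/\epsilon)$. Let $\mathbf p$ be generic, let the measurements be exact, and let the network be $(k,t)$-redundant with $k\ge C\ln n/\ln\ln n$. Then the conclusion of Theorem 2 holds whenever $|\mathcal D|\le(1-\epsilon)t$. Under this bound, $\mathbf p$ is the unique output of least cost in each of the following cases:*

1. *$|\mathcal D|\le t/2$;*
2. *$\mathcal G$ is globally rigid and $|\mathcal D|<(|\mathcal A|-d)/2$.*

*In particular, if $\mathcal A=\mathcal V$ and $(1-\epsilon)t\ge n/2$, every set of fewer than $(n-d)/2$ errors is corrected in polynomial time.*

*Proof:* Since $x/\ln x\ge\sqrt x$ for $x>1$, we have $k\ge C$ and $\ln\lambda\ge\frac12\ln\ln n$. As $N\le n$, equation (3) gives $-\ln\eta\le70d/C\le\epsilon$. Hence $\eta\ge1-\epsilon$.

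In case 1, a feasible $\mathbf q$ with $e(\mathbf q)\le|\mathcal D|$ agrees with $\mathbf p$ on all but at most $t$ reporting agents. Lateration then forces $\mathbf q=\mathbf p$. In case 2, a feasible $\mathbf q\ne\mathbf p$ agrees with $\mathbf p$ on at most $d$ agents, so $e(\mathbf q)\ge|\mathcal A|-d-|\mathcal D|>|\mathcal D|$.

For the last assertion, suppose that deleting fewer than $k$ vertices disconnects $\mathcal G$. A smallest component has at most $n/2\le t$ vertices and violates (1). Thus $\mathcal G$ is $k$-connected. Every $d(d+1)$-connected graph is globally rigid in $\mathbb R^d$ [15, Thm. 1.2], so case 2 applies. ∎

**Remark 3.** The bound $(n-d)/2$ cannot be improved on any graph. Reflect $\mathbf p$ in the hyperplane through $d$ of its agents. The result $\mathbf p'$ has the same pairwise distances, and it is generic because $\mathbf p\mapsto\mathbf p'$ is a rational involution. Let half of the other $n-d$ agents report according to $\mathbf p$, and the rest according to $\mathbf p'$. Either configuration could then be the true one, with at most $\lceil(n-d)/2\rceil$ errors.

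**Remark 4.** For $k=o(t)$, the factor $1-\epsilon$ is asymptotically best possible. A disjoint union of cliques of $t+k$ reporting agents is $(k,t)$-redundant. With $t+k$ errors, one clique can lose all its correct reports, and a continuum of configurations then explains the data.

## VI. FINITE-PRECISION GUARANTEES

Generic coordinates cannot be stored in finitely many bits. The next result replaces them by a random perturbation, which may be arbitrarily small in magnitude. The measurements are still exact.

**Theorem 3.** *For each $d\ge2$, there is a polynomial $B(n)$ with the following property. Draw the coordinates of $\mathbf p$ independently, each uniformly from a set of at least $2^{B(n)}$ rational numbers of bit length at most $\ell$. With probability at least $1-2^{-n}$, Theorem 2 holds with this $\mathbf p$ in place of a generic one, simultaneously for all networks and reports satisfying its other hypotheses. If the reports are rational of bit length at most $\ell$, the algorithm can be implemented with a number of bit operations polynomial in $n$ and $\ell$.*

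*Proof:* See the appendix. ∎

## VII. CONCLUSIONS

For generic positions and exact distances, knowing which agents are correct has little computational value in a sufficiently redundant network. If any $t$ identified faults can be repaired using a large enough multiple of $\log n/\log\log n$ neighbors per step, then the nonlinear $l_2/l_0$ problem can be solved in polynomial time under almost $t$ unidentified faults of any magnitude.

We have not shown that a constant $k$ suffices for a number of errors proportional to $t$. Whether it does, and in particular whether $k=d+1$ does, remains open. Our algorithm is also centralized and tests distances for equality. A distributed version and a quantitative form of Lemma 1 for noisy distances would both be needed for use in the field.

## APPENDIX: PROOF OF THEOREM 3

The proof of Theorem 2 uses genericity only through three properties:

- **(G1)** Any $d+1$ positions are affinely independent.
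- **(G2)** For every graph on $\mathcal V$, the rigidity matrix has its generic rank at $\mathbf p$, and its generic $(d+1)$-dimensional rank at $(\mathbf p,z)$ for a dense set of $z$.
- **(G3)** The conclusion of Lemma 1 holds for every graph on $\mathcal V$ and all lists of total size at most $n^2$.

There are at most $2^{n^2}$ graphs on $\mathcal V$. Properties (G1) and (G2) therefore hold outside the zero sets of $2^{O(n^2)}$ nonzero polynomials of degree $O(dn)$. These are determinants, or coefficients of determinants regarded as polynomials in $z$.

Suppose that (G3) fails. Then some graph with at most $n^2$ joints, each labeled by an agent, admits joint positions and bar weights with three properties: the bar lengths match $\mathbf p$, the weights are in equilibrium, and their projection is not in equilibrium at $\mathbf p$. There are $2^{O(n^4)}$ such labeled graphs. For each, the condition on $\mathbf p$ is an existential formula over the reals, with polynomially many variables and polynomials of degree two.

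Elimination of one block of quantifiers [18, Ch. 14] gives an equivalent quantifier-free formula with $2^{\operatorname{poly}(n)}$ polynomials of degree $2^{\operatorname{poly}(n)}$. By the proof of Lemma 1, no generic $\mathbf p$ satisfies this formula, so the set that it defines has empty interior. That set is therefore contained in the union of the zero sets of the nonzero polynomials in the formula.

Altogether, (G1)–(G3) hold outside the zero set of one nonzero polynomial of degree $2^{\operatorname{poly}(n)}$. By the Schwartz–Zippel lemma [19], $\mathbf p$ lies in this set with probability at most the degree divided by $2^{B(n)}$. This is at most $2^{-n}$ for a suitable polynomial $B$.

It remains to bound the bit lengths. Every recorded $y_{ij}$ is a true squared distance and has $O(\ell)$ bits. A round of trilateration multiplies bit lengths by at most a constant depending on $d$. Since $R=O(\log n)$, all candidates have polynomial length, and the linear algebra in step 4 takes polynomial time.

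In step 3, the probabilities $\pi_j$ have the common denominator $|\mathcal L_i|m^R$, where $\mathcal L_i$ is the starting list. Each of the at most $n$ updates multiplies the common denominator of the weights by an integer no larger than this. The weights thus have polynomial length.

Finally, consider a branch of step 5 that produces an output. By Claim 3, all its positions have the form $\mathbf p[i]$ or $g(\mathbf p[i])$, where $g$ is the identity or carries $d+1$ true positions to reports. These positions have at most $c_d\ell$ bits, for a constant $c_d$. Any branch that exceeds this length can be abandoned without changing the output. ∎
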